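\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\usepackage{mathptmx}
\usepackage[text={16cm,24cm}]{geometry}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\mathsf{w}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[The maximal number of phase transitions]{The maximal number of phase transitions in percolation games on rooted Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the bond or site percolation game on a Galton-Watson tree with offspring distribution $\chi$, trap probability $p$ and target probability $q$. Fix $\chi$ and $q$, and call $p$ a \emph{phase transition} if it is a boundary point of the set on which draws have positive probability. In the families solved by Karmakar, Podder, Roy and Sadhukhan there are at most two such points. We prove that, as $q\to0$, the largest number of phase transitions over all $\chi$ is asymptotic to $\gamma/(16q)$, and the largest number of continuous ones is asymptotic to $\frac12\sqrt{\gamma/q}$. Here $\gamma=\max_{t>0}t^2/(e^t-1)=0.6476\ldots$. For every $q$, the number of phase transitions is also at most linear in the mean of $\chi$. Finally, for each $\eps\in(0,1/2)$ there is $c>0$ such that, if $d$ is large and $q\le c/d$, any union of at most $cd$ closed intervals in $(0,1-\eps]$ is exactly the set of $p\in(0,1-\eps]$ at which draws occur, for some $\chi$ on $\{0,\ldots,d\}$ with $\chi(d)\ge1-\eps$.
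\end{abstract}

\subjclass[2020]{05C57, 60J80, 60K35, 30C15}
\keywords{percolation games; rooted Galton-Watson trees; probability of draw; re-entrant phase transitions; Blaschke products}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{An overview}
Karmakar, Podder, Roy and Sadhukhan \cite{KPRS} showed that a percolation game on a Galton-Watson tree is almost surely decided precisely when the second iterate of a certain function has only one fixed point. For four families of offspring distributions, they turned this criterion into a single explicit inequality in the trap probability $p$ and the target probability $q$. In each family, and for each fixed $q$, the values of $p$ at which draws occur form an interval, possibly empty.

We determine how much of this picture survives for a general offspring distribution. As traps are added, draws can disappear and return many times. However, targets impose a limit on the number of times that does not depend on the offspring distribution. Our main result identifies this limit asymptotically as $q\to0$, including its leading constant. It consists of an upper bound over all offspring distributions and a construction that matches it.

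\subsection{The games and their phase transitions}
Let $\chi$ be a probability distribution on $\mathbb{N}_0$ with $\chi(0)<1$ and generating function $G$, and let $T_\chi$ be the corresponding rooted Galton-Watson tree. Let $0\le q<1$ and $0<p<1-q$. In the \emph{bond percolation game}, the edges are independently declared traps, targets or safe, with probabilities $p$, $q$ and $1-p-q$. A token starts at the root, and two players who see the whole labeled tree alternately move it to a child of its current position. Crossing a target wins, while crossing a trap or having no move loses. The game is a \emph{draw} if neither player can force a win. We write $D(p,q)$ for the probability of a draw.

In the \emph{site percolation game}, the labels sit on the vertices instead. Its probability of draw is $(1-p-q)D(p,q)$ (see \cite[\S3.1]{KPRS}), so the following notions are the same for both games.

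\begin{defn}
The \emph{draw set} is $\mathcal{D}(\chi,q)=\{p\in(0,1-q):D(p,q)>0\}$. A \emph{phase transition} is a boundary point of this set lying in $(0,1-q)$. It is \emph{continuous} if $D(\cdot,q)$ is continuous there. We denote the number of phase transitions by $N(\chi,q)$, and the number of continuous ones by $N_c(\chi,q)$.
\end{defn}

A jump of $D$ between two positive values is not counted as a phase transition.

\subsection{The main results}
Set
\[
\gamma=\max_{t>0}\frac{t^2}{e^t-1}=0.6476\ldots.
\]

\begin{theorem}\label{thm:main}
With the maxima taken over all offspring distributions, as $q\downarrow0$,
\begin{enumerate}
\item\label{main_1} $\displaystyle\max_\chi N(\chi,q)=(1+o(1))\frac{\gamma}{16q}$,
\item\label{main_2} $\displaystyle\max_\chi N_c(\chi,q)=(1+o(1))\frac12\sqrt{\frac{\gamma}{q}}$.
\end{enumerate}
\end{theorem}

That these maxima are finite follows from the next theorem, whose constants we have not optimized.

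\begin{theorem}\label{thm:general}
For every $\chi$ and every $q\in[0,1)$, the number $N(\chi,q)$ is finite. If $X$ has law $\chi$ and $\Lambda=\E[X(1-q)^X]$, then
\[
N(\chi,q)\le288\Lambda+2,\qquad N_c(\chi,q)\le17\sqrt{\Lambda},\qquad \Lambda\le\min\Big\{\E[X],\frac1{eq}\Big\}.
\]
\end{theorem}

In the examples that prove Theorem~\ref{thm:main}, the transitions we exhibit are packed into a very short interval. At the cost of a constant factor in their number, they can be placed at will in $(0,1-\eps]$, the jumps of $D$ can be made macroscopic, and the tree can be made nearly regular.

\begin{theorem}\label{thm:prescribe}
For every $\eps\in(0,1/2)$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $0\le q\le c/d$, and let $S\subset(0,1-\eps]$ be a union of at most $cd$ closed intervals, single points being allowed. Then there is a distribution $\chi$ on $\{0,\ldots,d\}$ with $\chi(d)\ge1-\eps$ such that
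\begin{enumerate}
\item $\mathcal{D}(\chi,q)\cap(0,1-\eps]=S$,
\item $|D(p,q)-1/e|\le\eps$ for every $p\in S$.
\end{enumerate}
\end{theorem}

By Theorems~\ref{thm:general} and \ref{thm:prescribe}, the maximum of $N(\chi,q)$ over distributions with mean at most $\mu$ is of order $\min\{\mu,1/q\}$ whenever this quantity is large.

\subsection{Motivation and related literature}
Percolation games were introduced on lattices by Holroyd, Marcovici and Martin \cite{HMM}. The work closest to ours is \cite{KPRS}. Its criteria for binomial, Poisson and negative binomial offspring are linear in $p$. For distributions on $\{0,d\}$, draws occur when a log-concave function of $p$ exceeds a constant. Hence $N(\chi,q)\le2$ in all these cases. The same authors treat an edge-weighted extension in \cite{KPRS2}. The only fact about games used in our proofs is Theorem~1.1 of \cite{KPRS}, which we recall in \S\ref{subsec:change}.

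The fixed-point description of games on Galton-Watson trees is due to Holroyd and Martin \cite{HM}. By varying the offspring distribution, they produced a discontinuous transition, and also a continuous transition followed by a jump. They record monotonicity of the probability of draw in the percolation parameter as an unresolved question on lattices. Martin and Stasi\'nski \cite{MS} found offspring distributions for which the related minimax recursion is completely degenerate, its second iterate being the identity. Our extremal examples are perturbations of distributions with a degeneracy of high but finite order.

Multiple transitions are known in other models. Brightwell, H\"aggstr\"om and Winkler \cite{BHW} showed that Gibbs uniqueness for the hard-core and Widom--Rowlinson models need not be monotone in the activity. Janson \cite{Janson} gave degree distributions for which the $k$-core of a percolated random graph has several, and even infinitely many, transitions. We are not aware of earlier bounds on the largest number of transitions in a percolation game.

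Our analytic tools are classical. Zeros of bounded analytic functions are counted by means of Blaschke products \cite{Garnett}. The square root in part~\eqref{main_2} of Theorem~\ref{thm:main} is akin to the one in the theorem of Borwein, Erd\'elyi and K\'os \cite{BEK} on real zeros of polynomials with bounded coefficients. Lemma~\ref{lem:moment} is an extremal moment problem of Chebyshev--Markov type (see \cite{KS}).

\subsection{How the paper is organized}
In \S\ref{sec:critical} we relate phase transitions to the critical points of one function. Theorem~\ref{thm:general} is proved in \S\ref{sec:general}. The upper bounds in Theorem~\ref{thm:main} are proved in \S\ref{sec:upper}, and the lower bounds in \S\ref{sec:lower}. Theorem~\ref{thm:prescribe} is proved in \S\ref{sec:prescribe}. The last two sections depend only on \S\ref{subsec:change}.

\section{The draw set and the critical points of a single function}\label{sec:critical}

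\subsection{A change of variables}\label{subsec:change}
Let $g(x)=(1-q)-(1-p-q)G(x)$, and let $w$ and $\ell$ be the probabilities that the first player wins and loses the bond game. Theorem~1.1 of \cite{KPRS} states that $w'=p+(1-p-q)w$ is the least fixed point of $g\circ g$ in $[0,1]$, and that $(1-p-q)\ell=1-q-g(w')$. Therefore $(1-p-q)D=g(w')-w'$. Put
\[
s=\frac{1-p-q}{1-q}\in(0,1),\qquad F(u)=G\big((1-q)(1-u)\big),\qquad f_s=sF.
\]
The substitution $x=(1-q)(1-u)$ conjugates $g$ to $f_s$. If $u\le v$ are the least and greatest fixed points of $f_s\circ f_s$ in $[0,1]$, then $f_s$ exchanges them, and
\begin{equation}\label{eq:D}
D=\frac{v-u}{s}=F(u)-F(v).
\end{equation}
From now on we use $s$ in place of $p$, and call $s$ a \emph{draw value} if $D>0$. Since $u$ and $v$ are the monotone limits of the iterates of $0$ and $1$ under $f_s\circ f_s$, the function $D$ is a decreasing limit of continuous functions of $s$. It is thus upper semicontinuous, and a phase transition is continuous if and only if $D=0$ there.

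The function $F$ is positive, strictly decreasing and convex on $[0,1)$. We write $\eta=F(0)\le1$, and note that $-F'(0)=\Lambda$. Define
\[
\Psi(u)=uF(u),\qquad \rho(u)=\log\frac{u}{F(u)}=2\log u-\log\Psi(u).
\]
Then $\rho'>0$ on $(0,1)$. A \emph{cycle at $s$} is a pair $u<v$ with $f_s(u)=v$ and $f_s(v)=u$. A cycle lies in $(0,1)$, with the fixed point of $f_s$ strictly between its two points. By \eqref{eq:D}, $s$ is a draw value exactly when there is a cycle at $s$. Directly from the definitions, a pair $0<u<v<1$ is a cycle at $s$ if and only if
\begin{equation}\label{eq:chord}
\Psi(u)=\Psi(v)\quad\text{and}\quad s=v/F(u).
\end{equation}
Given the first equation, the second can also be written as $uv=s\Psi(u)$, or as $\rho(u)+\rho(v)=2\log s$.

\begin{lemma}\label{lem:criterion}
If $u\ge0$, $v=sF(u)>u$ and $\Psi(v)\le\Psi(u)$, then $s$ is a draw value.
\end{lemma}
\begin{proof}
We have $f_s(v)=\Psi(v)/F(u)\le u$. So the increasing function $f_s\circ f_s$ maps $[0,u]$ into itself, and has a fixed point $u'$ there. Then $f_s(u')\ge v>u'$, which gives a cycle.
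\end{proof}

For the constructions, we record the following converse. Let $z=1/(1-q)$. If $W$ is a nonconstant power series with nonnegative coefficients and $W(z)=1$, then $G(x)=W(zx)$ is the generating function of an offspring distribution, and $F(u)=W(1-u)$.

\subsection{Assigning critical points to phase transitions}
Let $\mathcal{C}$ be the set of zeros of $\Psi'$ in $(0,1)$. Convexity gives $u|F'(u)|\le\eta-F(u)$, so
\begin{equation}\label{eq:nearzero}
\Psi'(u)\ge2F(u)-\eta\ge\eta-2\Lambda u.
\end{equation}
The first inequality shows that $\Psi'>0$ near $0$. As $\Psi$ is analytic in the disc $|1-u|<1$, the set $\mathcal{C}$ is finite. Local maxima and local minima of $\Psi$ alternate.

Call $(a,b)\in\mathcal{C}^2$ \emph{admissible} if $a\le b<F(a)$. Let $\mathcal{P}$ be the set of admissible pairs in which $a$ is a local maximum, $b$ is a local minimum and $\Psi(b)\le\Psi(a)$.

\begin{lemma}\label{lem:pairs}
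\begin{enumerate}
\item For $s_0\in(0,1]$, the number of phase transitions with $s<s_0$ is at most $2+2\,\#\{(a,b)\in\mathcal{P}:b<s_0F(a)\}$. In particular, $N\le2|\mathcal{P}|+2$.
\item $N_c\le\#\{c\in\mathcal{C}:c<F(c)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $s'<s<s''$ lie in $(0,1)$, and that $s$ is a draw value while $s'$ and $s''$ are not. Consider the function $\Psi(v)-\Psi(u)$ on the compact set
\[
\{(u,v):0\le u\le v\le1,\ s'F(u)\le v\le s''F(u)\}.
\]
It vanishes on the diagonal. It is positive on the rest of the boundary: this is clear for $u=0$, and it follows from Lemma~\ref{lem:criterion} on the two curves. It also vanishes at a cycle at $s$, which is an interior point. Hence its minimum is attained at an interior point $(a,b)$. This pair belongs to $\mathcal{P}$ and satisfies $s'<b/F(a)<s''$.

Small $s$ are not draw values, because a cycle lies in $(0,s]$ and $\Psi$ is injective near $0$. Given $r$ components of the set of draw values in $(0,s_0)$, we can therefore choose non-draw values before the first and between consecutive ones. The previous paragraph then gives $r-1$ distinct pairs. Each component has at most two endpoints, which proves the first claim.

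If $s$ is a continuous transition, then by \eqref{eq:D} there are cycles $(u_n,v_n)$ at values $s_n\to s$ with $v_n-u_n\to0$. By Rolle's theorem, each encloses a critical point, and along a subsequence this is the same point $c$. Hence $s=c/F(c)$, and $s<1$ gives the second claim.
\end{proof}

\section{Bounds that hold for every offspring distribution}\label{sec:general}

\subsection{Counting critical points and admissible pairs}
We use the following standard consequence of Schwarz's lemma. Let $\varphi$ be analytic and bounded by $1$ on a disc centered on the real axis, and let $\zeta$ be a real M\"obius map of the disc onto the right half-plane. For any real $u$ in the disc, and any finite set of real zeros $c$ of $\varphi$,
\begin{equation}\label{eq:blaschke}
|\varphi(u)|\le\prod_c\left|\frac{\zeta(c)-\zeta(u)}{\zeta(c)+\zeta(u)}\right|
\le\exp\Big(-2\sum_c\min\Big\{\frac{\zeta(u)}{\zeta(c)},\frac{\zeta(c)}{\zeta(u)}\Big\}\Big).
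\end{equation}
For a set $E$, put $T(E)=\sum_{c\in\mathcal{C}\cap E}1/c$. Write $T_u=T([u,1))$ and $T=T((0,1))$.

\begin{lemma}\label{lem:jensen}
We have $T_u\le6\eta/\Psi(u)$ for all $u\in(0,1)$, and $T\le24\Lambda/\eta$.
\end{lemma}
\begin{proof}
For the first bound, divide $F$ by $\eta$ so that $F(0)=1$, and let $H=\Psi(u)\le u$. Since
\[
\int_{H/2}^u\Psi'(b)\,db\ge\frac H2=\int_{H/2}^\infty\frac{H^2}{4b^2}\,db,
\]
there is $b\in(H/2,u)$ with $\Psi'(b)\ge H^2/(4b^2)$.

The function $F$ is a power series in $1-u$ with nonnegative coefficients. So on the disc $|1-\xi|<1-b/2$ we have $|F(\xi)|\le1$ and $|F'(\xi)|\le|F'(b/2)|\le2/b$, the last step by convexity. As $|\xi|\ge b/2$ on this disc, the function $\varphi(\xi)=b\Psi'(\xi)/(4\xi)$ is bounded by $1$ there. Take $\zeta(\xi)=(\xi-b/2)/(2-b/2-\xi)$. Then $\zeta(b)\ge b/4$, and $\zeta(b)<\zeta(c)\le c$ for $b<c<1$. Now \eqref{eq:blaschke}, applied at $b$, gives $H^2/(16b^2)\le e^{-bT_u/2}$. Therefore
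\[
T_u\le\frac4b\log\frac{4b}H\le\frac{16}{eH}<\frac6H.
\]

For the second bound we may assume $\Lambda<\infty$. By \eqref{eq:nearzero}, no critical point lies below $u_*=\eta/(2\Lambda)$. If $u_*\ge1$, then $T=0$. Otherwise $\Psi(u_*)\ge\eta u_*/2$, and so $T=T_{u_*}\le12/u_*$.
\end{proof}

\begin{lemma}\label{lem:count}
For $s_0\in(0,1]$, at most $144s_0\Lambda$ admissible pairs satisfy $b<s_0F(a)$. For any set $E$, at most $12\sqrt{T\cdot T(E)}$ admissible pairs satisfy $b\in E$.
\end{lemma}
\begin{proof}
Fix $a\in\mathcal{C}$. By Lemma~\ref{lem:jensen}, the number of $b\in\mathcal{C}\cap E$ with $a\le b<s_0F(a)$ is at most
\[
s_0F(a)\,T(E\cap[a,1))\le\frac{6\eta s_0}{a}\cdot\frac{T(E\cap[a,1))}{T_a}.
\]
The last ratio is at most $1$, so the sum over $a$ is at most $6\eta s_0T\le144s_0\Lambda$. The ratio is also at most $\sqrt{T(E)/T_a}$. Since $\sum_a a^{-1}T_a^{-1/2}\le\int_0^Tx^{-1/2}dx=2\sqrt T$, the second claim follows.
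\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Lemmas~\ref{lem:pairs} and \ref{lem:count} show that $N$ is finite and at most $288\Lambda+2$. If $a\le b$ are critical points and $b<F(b)$, then $(a,b)$ is admissible. Hence $N_c^2/2\le144\Lambda$, and $N_c\le17\sqrt\Lambda$. Clearly $\Lambda\le\E[X]$. Finally, $Y=(1-q)^X$ has mean $\eta$ and satisfies $qX\le\log(1/Y)$, so Jensen's inequality gives
\begin{equation}\label{eq:Lambda}
q\Lambda\le\E[Y\log(1/Y)]\le\eta\log(1/\eta)\le1/e.
\end{equation}
This completes the proof. \qed

\section{The upper bounds in Theorem~\ref{thm:main}}\label{sec:upper}

The idea is that many critical points force the rescaled offspring distribution, after exponential tilting, to have a constant density $h$ on an interval $[0,t)$. The length $t$ measures how many critical points there are, and the height $h$ controls where admissible pairs can lie. The constant $\gamma$ comes from the constraint $h(e^t-1)\le1$ on the total mass.

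\subsection{The scaling limit}\label{subsec:limit}
Take any sequence of pairs $(\chi,q)$ with $q\downarrow0$. We suppress its index. It suffices to prove the upper bounds along a subsequence, and we pass to subsequences freely. If $\eta\to0$, then $q\Lambda\to0$ by \eqref{eq:Lambda}, and Theorem~\ref{thm:general} gives $N=o(1/q)$ and $N_c=o(q^{-1/2})$. So assume that $\eta$ is bounded below. Then $T=O(1/q)$ by Lemma~\ref{lem:jensen}, and
\begin{equation}\label{eq:few}
\#\{c\in\mathcal{C}:c\le r\}\le rT=O(r/q)\quad\text{uniformly in }r>0.
\end{equation}

We write $\hat\sigma(\lambda)=\int e^{-\lambda y}\sigma(dy)$ for the Laplace transform of a measure $\sigma$ on $[0,\infty)$. The integral of $e^y$ against $\sum_j\chi(j)(1-q)^j\delta_{qj}$ is at most $1$. We may therefore assume that these measures converge weakly to a nonzero measure $\nu$ with $\hat\nu(-1)\le1$. Locally uniformly on $\operatorname{Re}\lambda>-1$, we then have
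\[
F(q\lambda)\to\hat\nu(\lambda),\qquad \Psi(q\lambda)/q\to\psi(\lambda):=\lambda\hat\nu(\lambda).
\]
Define the \emph{weight} of a set $E$ by
\[
\wt(E)=q\sum_{c\in\mathcal{C}\cap E}\frac{2-c}{c}.
\]
The total weight is bounded. By a diagonal argument, we may assume that the limits
\[
t=\lim_{M\to\infty}\lim_{q\to0}\wt([Mq,1)),\qquad t_2=\lim_{M\to\infty}\lim_{q\to0}\wt([1/M,1))
\]
exist, where $M$ runs through the integers. Put $t_1=t-t_2\ge0$. We may also assume that the weights of $[q^{2/3},1)$ and $[q^{2/5},1)$ converge. We write $\eps_M$ for any quantity with $\lim_{M\to\infty}\limsup_{q\to0}|\eps_M|=0$.

By \eqref{eq:few}, only $O(q^{-2/3})$ admissible pairs have $b<q^{2/3}$. If $\wt([q^{2/3},1))\to0$, then by Lemma~\ref{lem:count} there are $o(1/q)$ admissible pairs in all, and again $N=o(1/q)$ and $N_c=o(q^{-1/2})$. So assume that this weight has a positive limit. In particular, $t>0$. Set $U=1$ if $\wt([q^{2/5},1))$ has a positive limit, and $U=q^{2/5}$ otherwise. In either case, Lemma~\ref{lem:count} shows that
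\begin{equation}\label{eq:discard}
\text{only $o(1/q)$ admissible pairs have }b\notin[q^{2/3},U].
\end{equation}

\begin{lemma}\label{lem:flat}
There is $h\ge0$ such that $\nu(dy)=h\,dy$ on $[0,t)$, $ht^2\le\gamma$, and
\begin{equation}\label{eq:flat}
\sup_{Mq\le u\le U}|\Psi(u)/q-h|=\eps_M.
\end{equation}
\end{lemma}
\begin{proof}
On the disc $|1-\xi|<1$ we have $|\Psi'(\xi)|\le1+\Lambda|\xi|\le2|1+\xi/q|$. Apply \eqref{eq:blaschke} to $\Psi'(\xi)/(2+2\xi/q)$, with $\zeta(\xi)=\xi/(2-\xi)$ and the critical points in $[r,1)$. Since $u/2\le\zeta(u)\le u$ on $(0,1]$, we obtain
\begin{equation}\label{eq:decay}
|\Psi'(u)|\le2\Big(1+\frac uq\Big)\exp\Big(-\frac{\wt([r,1))}{q}\min\Big\{u,\frac{r^2}{2u}\Big\}\Big),\qquad 0<u\le1.
\end{equation}
Take $u=q\lambda$ and $r=Mq$, and let $q\to0$ and then $M\to\infty$. This gives $|\psi'(\lambda)|\le2(1+\lambda)e^{-t\lambda}$ for $\lambda>0$. Hence $\psi$ has a finite limit $h\ge0$ at infinity, and the signed measure $\sigma=\nu-h\,dy$ satisfies $\hat\sigma(\lambda)=(\psi(\lambda)-h)/\lambda=O(e^{-t\lambda})$ for $\lambda\ge1$.

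We now use a classical device of Phragm\'en. For $0<y_0<t$, as $\lambda\to\infty$,
\[
\int\big(1-\exp(-e^{\lambda(y_0-y)})\big)\,\sigma(dy)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}e^{k\lambda y_0}\hat\sigma(k\lambda)\longrightarrow0.
\]
The left side tends to $\sigma([0,y_0))$ unless $y_0$ is an atom. Thus $\nu(dy)=h\,dy$ on $[0,t)$. It follows that $h(e^t-1)\le\hat\nu(-1)\le1$, whence $ht^2\le\gamma$.

Finally, use \eqref{eq:decay} with $r=q^{2/3}$ if $U=q^{2/5}$, and with $r=q^{2/5}$ if $U=1$. In both cases $\wt([r,1))$ is eventually at least some $w_0>0$, and $r^2/(qu)\ge q^{-1/15}$ for $u\le U$. Therefore
\[
\frac1q\int_{Mq}^U|\Psi'(u)|\,du\le\int_M^\infty2(1+\lambda)e^{-w_0\lambda}\,d\lambda+o(1)=\eps_M.
\]
Since $\Psi(Mq)/q=h+\eps_M$, this proves \eqref{eq:flat}.
\end{proof}

\subsection{Proof of the upper bound in part \eqref{main_2} of Theorem~\ref{thm:main}}
By Lemma~\ref{lem:pairs}, it suffices to count the critical points with $c<F(c)$. Any two of them form an admissible pair, so by \eqref{eq:discard} only $o(q^{-1/2})$ of them lie outside $[q^{2/3},U]$. The others satisfy $c^2<\Psi(c)=(h+o(1))q$, by \eqref{eq:flat}, and their total weight is at most $t+o(1)$. Their number is thus at most
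\[
\frac{t+o(1)}{q}\cdot\frac{\sqrt{(h+o(1))q}}{2-o(1)}\le\frac{\sqrt\gamma+o(1)}{2\sqrt q},
\]
as required. \qed

\subsection{A moment inequality}
To bound $N$, we must also handle pairs in which $a$ is of order $q$ and $b$ is of order $1$. Such pairs can produce order $1/q$ transitions, as they do in \S\ref{sec:prescribe}. The next lemma will show that they cannot improve on the constant $\gamma/16$.

\begin{lemma}\label{lem:moment}
Let $t,h>0$. Let $\nu$ be a positive measure on $[0,\infty)$ with $\hat\nu(-1)\le1$ that equals $h\,dy$ on $[0,t)$. Suppose that $h-\xi\hat\nu(\xi)$ is nonnegative for $\xi>0$ and has at least $2k\ge2$ zeros in $(0,\lambda]$, counted with multiplicity. Then $2\lambda/h-1\ge25kt$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the restriction of $\nu/h$ to $[t,\infty)$, translated to $[0,\infty)$, and let $R(\xi)=1-\xi\hat\sigma(\xi)$. Then $h-\xi\hat\nu(\xi)=he^{-t\xi}R(\xi)$, and $\hat\nu(-1)\le1$ reads
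\begin{equation}\label{eq:mass}
1/h\ge e^t-1+e^t\hat\sigma(-1).
\end{equation}

\emph{Moving the zeros to $\lambda$.} If $R(a)=0$ with $0<a\le\lambda$, then
\[
\frac{R(\xi)}{1-\xi/a}=1-\xi\cdot a\,\frac{\hat\sigma(\xi)-\hat\sigma(a)}{a-\xi}.
\]
The last quotient is the Laplace transform of the nonnegative function $y\mapsto\int_{(y,\infty)}e^{-a(x-y)}\sigma(dx)$. Moreover,
\[
\frac{1-\xi/\lambda}{1-\xi/a}=\frac a\lambda+\Big(1-\frac a\lambda\Big)\frac1{1-\xi/a}.
\]
So multiplying $R$ by this factor gives a function of the same form, with a new positive measure $\sigma$. The factor is at most $1$ at $\xi=-1$, so $\hat\sigma(-1)=R(-1)-1$ does not increase. All zeros of $R$ in $(0,\infty)$ have even order, and moving them two at a time preserves nonnegativity. We may thus assume that $R$ vanishes to order at least $2k$ at $\lambda$, while keeping \eqref{eq:mass} and the inequality $R\ge0$ on $(0,\infty)$.

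\emph{The mass of $\sigma$.} Put $\mu_j=\lambda\int(\lambda y)^je^{-\lambda y}\sigma(dy)$, so that $\mu_j=j!$ for $j<2k$. We claim that
\begin{equation}\label{eq:m}
m:=\lambda\hat\sigma(0)=\sum_{j\ge0}\frac{\mu_j}{j!}\ge\frac{5k}2+\frac15.
\end{equation}
Moments are log-convex, so $\mu_{j+1}\ge(2k-1)\mu_j$ for $j\ge2k-2$. For $k=1,2,3$, this bounds $m$ below by
\[
e,\qquad 4+\tfrac34+\tfrac9{20},\qquad 6+\tfrac56+\tfrac{25}{42}+\tfrac{125}{336}
\]
respectively, and each of these suffices.

For $k\ge4$, let $L_j$ be the orthonormal Laguerre polynomials for the weight $ye^{-y}$, with positive leading coefficients. They satisfy (see \cite[\S5.1]{Szego})
\[
yL_j=\sqrt{(j+1)(j+2)}\,L_{j+1}+(2j+2)L_j+\sqrt{j(j+1)}\,L_{j-1}.
\]
Hence $\frac12(L_{k-1}+L_{k-2})^2ye^{-y}$ is a probability density with mean $2k-1+\sqrt{k(k-1)}$. Its tail function $Q(y)$ is at most $1$, and equals $e^{-y}$ times a polynomial of degree $2k-1$. Therefore
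\[
m\ge\lambda\int Q(\lambda y)\,\sigma(dy)=\int_0^\infty Q(y)\,dy=2k-1+\sqrt{k(k-1)}\ge3k-\frac85,
\]
which implies \eqref{eq:m} for $k\ge4$.

\emph{Conclusion.} Let $m_0=m/\lambda$ and $m_1=\int y\,\sigma(dy)>0$. At $\xi=m_0/m_1$, Jensen's inequality gives $1\ge\xi\hat\sigma(\xi)\ge m_0^2/(em_1)$. So $\hat\sigma(-1)\ge m_0+m_1\ge m_0+m_0^2/e$. Also, $e^t(e^t-1)\ge te^{3t/2}\ge\frac{3e}2t^2\ge4t^2$. By \eqref{eq:mass} and the arithmetic-geometric mean inequality,
\[
\frac\lambda h\ge e^tm+\lambda(e^t-1)+\frac{e^tm^2}{e\lambda}\ge e^tm+\frac{4mt}{\sqrt e}.
\]
Using $e^t\ge\max\{1,et\}$ and \eqref{eq:m}, we conclude that
\[
\frac{2\lambda}h-1\ge t\Big[\Big(2e+\frac8{\sqrt e}\Big)m-e\Big]\ge t\big[10.28\,(2.5k+0.2)-2.72\big]\ge25kt.\qedhere
\]
\end{proof}

\subsection{Proof of the upper bound in part \eqref{main_1} of Theorem~\ref{thm:main}}
We return to the setting of \S\ref{subsec:limit} and count the pairs $(a,b)\in\mathcal{P}$. By \eqref{eq:discard}, we may restrict attention to $b\le U$. Fix a large integer $M$.

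\emph{Pairs with $a\ge Mq$.} These satisfy $ab<\Psi(a)\le(h+\eps_M)q$, so both points lie in $E_M=[Mq,(h+1)/M]$. We have $\wt(E_M)=t_1+\eps_M$, and hence $qT(E_M)=t_1/2+\eps_M$. Let $a_1<a_2<\cdots$ be the local maxima in $E_M$. Since maxima and minima alternate,
\[
q\sum_i\frac1{a_i}\le\frac{qT(E_M)}2+\frac1M=\frac{t_1}4+\eps_M.
\]
Each local minimum $b>a_i$ in $E_M$ is the first one after some $a_j$ with $j\ge i$. The number of these pairs is therefore at most
\begin{equation}\label{eq:meso}
(h+\eps_M)q\sum_{i\le j}\frac1{a_ia_j}
\le\frac{(h+\eps_M)q}2\Big[\Big(\sum_i\frac1{a_i}\Big)^2+\frac1{Mq}\sum_i\frac1{a_i}\Big]
\le\frac1q\Big(\frac{ht_1^2}{32}+\eps_M\Big).
\end{equation}

\emph{Pairs with $a<Mq$ and $b<M^{-2}$.} By \eqref{eq:few}, there are $O(1/(Mq))$ of these.

\emph{Pairs with $a<Mq$ and $b\ge M^{-2}$.} There are $O(M)$ choices of $a$. If $t_2=0$, there are $o(1/q)$ choices of $b$, and these pairs are negligible. Suppose that $t_2>0$. Then $U=1$.

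If $\psi(\lambda_0)>h$ for some $\lambda_0>0$, take $u=q\lambda_0$. By \eqref{eq:flat}, there is a constant $C$ such that, for small $q$ and all $s\ge Cq$, the point $v=sF(u)$ satisfies $v>u$ and $\Psi(v)<\Psi(u)$. All such $s$ are draw values, by Lemma~\ref{lem:criterion}. Lemmas~\ref{lem:pairs} and \ref{lem:count}, with $s_0=2Cq$, then give $N=O(1)$, and we are done. So assume that $\psi\le h$ on $(0,\infty)$. As $\nu\ne0$, we have $h>0$.

Each pair under consideration satisfies $\Psi(a)\ge\Psi(b)=(h+o(1))q$. Hence $a/q$ is within $o(1)$ of one of the finitely many zeros of $h-\psi$ in $(0,M]$. By Hurwitz's theorem, a zero of order $2j$ is approached by at most $2j-1$ rescaled critical points, and so by at most $j$ local maxima. Suppose that $b$ belongs to exactly $k\ge1$ of these pairs, and let $\lambda$ be the zero approached by the largest of its partners $a$. Then $h-\psi$ has at least $2k$ zeros in $(0,\lambda]$, and $b<F(a)=h/\lambda+o(1)$. Lemma~\ref{lem:moment} yields, uniformly in $b$,
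\[
k\le\frac{1+o(1)}{25t}\cdot\frac{2-b}{b}.
\]
By alternation, the local minima in $[M^{-2},1)$ have total weight at most $t_2/2+o(1)$. So the number of these pairs is at most $(t_2/(50t)+o(1))/q$.

We add the three counts, use $N\le2|\mathcal{P}|+2$, and let $M\to\infty$. Since $ht^2\le\gamma$ and $\gamma>16/25$,
\[
\limsup qN\le\frac{ht_1^2}{16}+\frac{t_2}{25t}\le\frac\gamma{16}\Big(\frac{t_1^2}{t^2}+\frac{t_2}t\Big)\le\frac\gamma{16}.
\]
This completes the proof of the upper bound. \qed

\section{Offspring distributions that attain the bounds}\label{sec:lower}

Both lower bounds come from one distribution, for which $\Psi$ has a critical point of very high order. We construct it first, and then perturb it in two different ways.

\subsection{A critical point of nearly maximal order}
\begin{lemma}\label{lem:base}
Let $0<\kappa<\sqrt\gamma/2$. For all small $q>0$, there are a distribution $\chi$ with full support on $\mathbb{N}_0$, a point $u_0\in(0,1)$ with $u_0<F(u_0)$, and an odd integer $K\ge\kappa/\sqrt q$, such that $\Psi(u)-\Psi(u_0)$ has a zero of order $K$ at $u_0$ and has the sign of $u-u_0$ throughout $[0,1]$.
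\end{lemma}
\begin{proof}
Let $t$ attain the maximum that defines $\gamma$. Fix $\eps\in(0,1/2)$ and put $h_*=(e^t/(1-\eps)-1)^{-1}$. Let $\tau=\lfloor t/q\rfloor$, and let $K$ be an odd integer with $K\sim(1-\eps)\frac t2\sqrt{h_*/q}$. If $\eps$ is small enough, then $K\ge\kappa/\sqrt q$ for small $q$. Set $x_0=(\tau-K)/(\tau+K)$ and $\theta=e^{-q/\eps}$, and define
\[
B(x)=\Big(\frac{x-x_0}{1-x_0x}\Big)^K=\Big(\frac{K(1+x)-\tau(1-x)}{K(1+x)+\tau(1-x)}\Big)^K,\qquad V(x)=\frac{1-\theta}{1-\theta x}.
\]
With $x=e^{-q\lambda}$, both $B(x)$ and $x^\tau$ converge to $e^{-t\lambda}$ as $q\to0$, locally uniformly in $\lambda\in\mathbb{C}$.

We claim that, for small $q$, all Taylor coefficients of
\[
\frac{1-B(x)V(x)}{1-x}=\frac{1-x^\tau V(x)}{1-x}+\Delta(x),\qquad \Delta(x)=\frac{(1-\theta)(x^\tau-B(x))}{(1-x)(1-\theta x)},
\]
are positive. The $j$-th coefficient of the first term on the right is $\min\{1,\theta^{j+1-\tau}\}\ge\theta^j$.

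To estimate $\Delta$, let $r=\theta^{-2}$. Since $1-x_0$ is of order $\sqrt q$, we have $r<1/x_0$. As $B(1)=1$, the only pole of $\Delta$ in $|x|\le r$ is $1/\theta$. The $j$-th coefficient of $\Delta$ thus equals
\begin{equation}\label{eq:coef}
\big(B(1/\theta)-\theta^{-\tau}\big)\theta^{j+1}+\frac1{2\pi i}\oint_{|x|=r}\Delta(x)x^{-j-1}\,dx.
\end{equation}
The factor in parentheses tends to $0$. On the circle $|x|=r$, the identity
\[
\Big|\frac{x-x_0}{1-x_0x}\Big|^2=1+\frac{(r^2-1)(1-x_0^2)}{|1-x_0x|^2}
\]
shows that $|B(x)|\le B(r)=O(1)$. Also $|x^\tau|=O(1)$. Write $x=re^{iq\xi}$ with $|\xi|\le\pi/q$. Both $|1-x|$ and $|1-\theta x|$ are at least a constant multiple of $q(1+|\xi|)$. Hence $q|\Delta(x)|=O((1+|\xi|)^{-2})$, and $q\Delta(x)\to0$ for each fixed $\xi$. By dominated convergence, the integral in \eqref{eq:coef} is $o(r^{-j})$, uniformly in $j$. So \eqref{eq:coef} is $o(\theta^j)$ uniformly in $j$, and the claim follows.

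For small $q$ we have $z=1/(1-q)<1/\theta$, and $B(z)V(z)\to e^t/(1-\eps)$. Define
\[
W(x)=H\,\frac{1-B(x)V(x)}{1-x},\qquad H=\frac{z-1}{B(z)V(z)-1}\sim h_*q.
\]
Then $W(z)=1$, so $W$ defines an offspring distribution with full support, for which
\[
\Psi(u)=H\big(1-B(1-u)V(1-u)\big).
\]
The statements on order and sign hold with $u_0=1-x_0\sim(1-\eps)\sqrt{h_*q}$. Finally, $u_0/F(u_0)=u_0^2/H\to(1-\eps)^2<1$.
\end{proof}

\subsection{Unfolding the critical point}\label{subsec:unfold}
Fix $q$, $\chi$, $u_0$ and $K=2J+1\ge3$ as in Lemma~\ref{lem:base}, and let $s_0=u_0/F(u_0)<1$. Write
\[
\Psi(u)=H+A(u-u_0)^K+O\big((u-u_0)^{K+1}\big),\qquad A>0.
\]
Let $P$ be any real monic polynomial of degree $K$. For $\delta>0$, let $L_\delta$ be the unique polynomial of degree less than $K$ with
\[
u(u+z-1)L_\delta(u)\equiv A\delta^KP\big((u-u_0)/\delta\big)\pmod{(u-u_0)^K},
\]
and put $F_\delta(u)=F(u)+(u+z-1)L_\delta(u)$. The perturbation vanishes at $u=1-z$, has degree at most $K$, and has coefficients $O(\delta)$. Since $\chi$ has full support, $F_\delta$ comes from an offspring distribution $\chi_\delta$ when $\delta$ is small. Its function $\Psi_\delta(u)=uF_\delta(u)$ satisfies
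\begin{equation}\label{eq:unfold}
\Psi_\delta(u_0+\delta y)=H+A\delta^K\big(P(y)+y^Ke_\delta(u_0+\delta y)\big),
\end{equation}
where $e_\delta$ is analytic in a fixed neighborhood of $u_0$, and $e_\delta(u)\to0$ as $(\delta,u)\to(0,u_0)$. Consequently, $\rho_\delta(u)=2\log u-\log\Psi_\delta(u)$ satisfies
\[
\rho_\delta(u_0+\delta y)=\log s_0+2\delta y/u_0+O(\delta^2)
\]
locally uniformly in $y\in\mathbb{C}$. We change coordinates so as to remove this error term, and define $P_\delta$ by
\[
\Psi_\delta(u)=H+A\delta^KP_\delta(y)\qquad\text{when}\qquad\rho_\delta(u)=\log s_0+2\delta y/u_0.
\]
On any fixed disc, $P_\delta$ is analytic for small $\delta$ and converges uniformly to $P$. Let $s_\delta(m)=s_0e^{2\delta m/u_0}$.

\begin{lemma}\label{lem:local}
For each $m_0>0$ there is $Y>0$ such that the following holds for all small $\delta$ and all $|m|\le m_0$. We have $P_\delta(m+Y)>P_\delta(m-Y)$, and $s_\delta(m)$ is a draw value for $\chi_\delta$ if and only if $P_\delta(m+y)=P_\delta(m-y)$ for some $y\in(0,Y]$.
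\end{lemma}
\begin{proof}
The first assertion holds for every large $Y$, because $P$ is monic of odd degree. By \eqref{eq:chord}, cycles at $s$ are the solutions $u<v$ of $\Psi_\delta(u)=\Psi_\delta(v)$ and $\rho_\delta(u)+\rho_\delta(v)=2\log s$. It therefore suffices to show that all cycles at $s_\delta(m)$, for $|m|\le m_0$, lie within $O(\delta)$ of $u_0$.

The distribution $\chi$ has no cycle at $s_0$: its two points would lie on opposite sides of the fixed point $u_0$, where $\Psi-H$ has opposite signs. By compactness, cycles $(u,v)$ of $\chi_\delta$ at $s_\delta(m)$ converge to $(u_0,u_0)$ as $\delta\to0$. Near $u_0$, the derivative $\rho_\delta'$ lies between two positive constants, and $\rho_\delta(u)+\rho_\delta(v)=2\rho_\delta(u_0)+O(\delta)$. So if the claim failed, we would have $(u-u_0)/\delta\to-\infty$ and $(v-u_0)/\delta\to\infty$ along some sequence. Then \eqref{eq:unfold} would give $\Psi_\delta(u)<H<\Psi_\delta(v)$, a contradiction.
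\end{proof}

\subsection{Proof of the lower bound in part \eqref{main_1} of Theorem~\ref{thm:main}}
Let $y_j=10^j$ and $Q(y)=y\prod_{j=1}^J(y-y_j)^2$. The $\binom J2$ midpoints $m=(y_i+y_j)/2$, for $i<j$, are distinct. We claim that each of them satisfies
\begin{equation}\label{eq:reflect}
Q(y)\ge Q(2m-y)\qquad\text{for all }y\ge m.
\end{equation}
If $y\ge2m$, then $Q(y)\ge0\ge Q(2m-y)$. If $m\le y<2m$, we compare factors. The product $(y-y_i)^2(y-y_j)^2$ is symmetric about $m$. For $l<j$ we have $y_l\le m$, so $|y-y_l|\ge|2m-y-y_l|$. The remaining factor $y\prod_{l>j}(y_l-y)^2$ is positive and increasing on $(0,2m)$, since there
\[
\sum_{l>j}\frac{2y}{y_l-y}\le\sum_{n\ge1}\frac{2.2}{10^n-1.1}<1.
\]
This proves \eqref{eq:reflect}.

On the other hand, every $m'\ne m$ close enough to $m$ satisfies $m'<y_j$ and $Q(y_j)=0<Q(2m'-y_j)$. Choose one such $m'$ on each side of each midpoint, so that the resulting $\binom J2$ intervals are disjoint. Let $P(y)=Q(y)+\eps y$, with $\eps>0$ so small that these finitely many strict inequalities remain true for $P$. Apply \S\ref{subsec:unfold} to $P$, with $m_0=10^J$.

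At a midpoint $m$, \eqref{eq:reflect} gives $(P(m+y)-P(m-y))/(2y)\ge\eps$ for all $y>0$. As $P_\delta'\to P'$ locally uniformly, the same quotient for $P_\delta$ is positive on $(0,Y]$ when $\delta$ is small. So $s_\delta(m)$ is not a draw value. At each chosen $m'$, the function $P_\delta(m'+y)-P_\delta(m'-y)$ is negative at $y=y_j-m'$, and positive at $y=Y$, which we may take larger than $10^J$. So $s_\delta(m')$ is a draw value.

Each of the $\binom J2$ intervals thus contains a phase transition on either side of its midpoint. These two are distinct, because the positivity of the quotient persists in a neighborhood of $m$. Hence
\[
N(\chi_\delta,q)\ge J(J-1)\ge(1-o(1))\frac{\kappa^2}{4q}.
\]
Letting $\kappa\uparrow\sqrt\gamma/2$ completes the proof. \qed

\subsection{Proof of the lower bound in part \eqref{main_2} of Theorem~\ref{thm:main}}
This time, take a monic $P$ with $P'(y)=K\prod_{j=1}^J((y-j)^2-\eps^2)$, and define
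\[
\Theta_P(m,y)=\frac{P(m+y)-P(m-y)-2yP'(m)}{y^3}.
\]
This is a polynomial in $y$ of degree $K-3$, with leading coefficient $2$ and constant term $P'''(m)/3$. For $\eps=0$ and $m\in\{1,\ldots,J\}$, it is positive on $[0,\infty)$, because $P$ is strictly increasing, $P'(m)=0$ and $P'''(m)>0$. We can therefore fix $\eps\in(0,1/2)$ so that $\Theta_P(j\pm\eps,y)>0$ for all $1\le j\le J$ and $y\ge0$.

Apply \S\ref{subsec:unfold} with $m_0=J+1$. For small $\delta$, the derivative $P_\delta'$ has a simple real zero $m$ near each of the $2J$ points $j\pm\eps$. By convergence of the first three derivatives, $\Theta_{P_\delta}(m,y)>0$ for $y\in[0,Y]$. So $s_\delta(m)$ is not a draw value, by Lemma~\ref{lem:local}.

For $m'$ immediately to one side of $m$, we have $P_\delta'(m')<0$. Then $P_\delta(m'+y)-P_\delta(m'-y)$ changes sign on $(0,Y]$, and $s_\delta(m')$ is a draw value. Thus $s_\delta(m)$ is a phase transition at which $D=0$, and so it is continuous. We obtain $N_c(\chi_\delta,q)\ge2J\ge\kappa/\sqrt q-1$. Letting $\kappa\uparrow\sqrt\gamma/2$ completes the proof of Theorem~\ref{thm:main}. \qed

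\section{Prescribing the draw set on a nearly regular tree}\label{sec:prescribe}

We now prove Theorem~\ref{thm:prescribe}. Throughout, $d$ is large and constants depend only on $\eps$. \emph{Exponentially small} means $O(e^{-c'd})$ for some constant $c'>0$. Since $p\le1-\eps$ implies $s\ge\eps/2$, it suffices to prescribe the draw values in $[\eps/2,1)$. Let the desired set be the union of at most $cd$ disjoint intervals $[s_j^-,s_j^+]\subset[\eps/2,1)$.

We shall make $\Psi$ touch a level $h$ from below at one point of order $1/d$, and dip to or below that level on prescribed intervals far from $0$.

\subsection{The construction}
Fix a small $\theta>0$ and assume $c\le\theta$. Put
\[
n=\lfloor\theta d\rfloor,\qquad r=d-2n,\qquad a=\frac1{r+1},\qquad x_a=1-a,\qquad \beta=\frac1{ax_a^r}.
\]
The polynomial $Q(x)=1-\beta(1-x)x^r$ has a double zero at $x_a$. Its quotient by $(1-x/x_a)^2$ has degree $r-1$ and agrees with $(1-x/x_a)^{-2}$ modulo $x^r$. Hence
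\begin{equation}\label{eq:Q}
Q(x)=(1-x/x_a)^2\sum_{i<r}(i+1)(x/x_a)^i.
\end{equation}
Let $W_0(x)=h\big(\sum_{i<2n}x^i+\beta x^d\big)$, with $h$ chosen so that $W_0(z)=1$. Then $(1-x)W_0(x)=h(1-x^{2n}Q(x))$. Set $\phi=h/a$. We have $a\beta\to e$, $2na=O(\theta)$ and $z^d=1+O(\theta)$, with absolute constants. So we can fix $\theta$ such that, for large $d$,
\begin{equation}\label{eq:phi}
h\beta z^d\ge1-\eps,\qquad |\phi-1/e|\le\min\{\eps/2,1/10\}.
\end{equation}
Let $b_0=\eps/10$, and note that $b_0<\eps/8<\phi\eps/2$.

For each $j$, take a trial interval $I_j=[y_j^-,y_j^+]\subset[s_j^-,s_j^+]$ that contains the midpoint of $[s_j^-,s_j^+]$. These intervals will be adjusted at the end. Define
\[
\omega(x)=(x-1+b_0)\prod_j(x-1+\phi y_j^-)(x-1+\phi y_j^+),\qquad
A(x)=\frac{x^nQ(x)}{(1-x)(1-x/z)(1-x/x_a)^2}.
\]
The polynomial $\omega$ has degree $K\le2cd+1$, and its zeros lie in $(0,1-b_0]$. By \eqref{eq:Q}, $A$ is a power series with nonnegative coefficients and radius of convergence $1$.

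Write $A=\omega E+L$, where $L$ is the Hermite interpolant of $A$ at the zeros of $\omega$, of degree less than $K$. Then $E(x)$ is the divided difference of $A$ at these zeros and $x$, so it is positive and increasing on $(0,1)$. By Newton's interpolation formula, the sum of the absolute values of the coefficients of $L$ is at most
\[
\sum_{i<K}2^i\frac{A^{(i)}(1-b_0)}{i!}\le(4/b_0)^KA(1-b_0/2)=O\big((4/b_0)^K(1-b_0/2)^n\big).
\]
Choose $c$ so small that this is exponentially small and $K+2<n$. Then
\[
W(x)=W_0(x)+hx^n(1-x/z)(1-x/x_a)^2L(x)
\]
has nonnegative coefficients and satisfies $W(z)=1$. It defines a distribution $\chi$ on $\{0,\ldots,d\}$ that depends continuously on the trial endpoints, and $\chi(d)=h\beta z^d\ge1-\eps$. For this distribution, $\Psi=h(1-R)$, where, with $x=1-u$,
\begin{equation}\label{eq:R}
R(u)=x^n(1-x)(1-x/z)(1-x/x_a)^2\,\omega(x)E(x).
\end{equation}
We shall use three properties of $R$.
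\begin{enumerate}[(a)]
\item For $u\in(0,1)$, we have $R(u)\ge0$ exactly when $u\le b_0$ or $u\in\bigcup_j\phi I_j$. The function $R$ vanishes at the endpoints of each $\phi I_j$ and has a double zero at $a$. In particular, $F(a)=\phi$.
\item $R$ is strictly decreasing on $[a+4/n,b_0]$, since its logarithmic derivative in the interior of this interval is at most $-n+2/u+2/(u-a)<0$.
\item Let $R_0(u)=x^{2n}Q(x)\in[0,1]$. Then $R-R_0$ and its first three derivatives are exponentially small on $[0,1]$.
\end{enumerate}

\subsection{Locating the cycles}
Let $(u,v)$ be a cycle at some $s\ge\eps/2$. By \eqref{eq:chord}, $R(u)=R(v)$ and $uv=s\Psi(v)\le2h=O(1/d)$. Thus $u<b_0$, and so $R(v)=R(u)\ge0$.

If $v\le b_0$, then $u<a+4/n$ by (b). If $v>b_0$, then $u\le2h/b_0$. In both cases $u=O(1/d)$. Hence $v=sF(u)\ge sh\beta(1-u)^d$ is bounded below by a positive constant. By (c), it follows that $R(v)$, and therefore $R_0(u)$, is exponentially small. But \eqref{eq:Q} gives
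\begin{equation}\label{eq:quadratic}
R_0(u)\ge(1-u)^{2n}(u-a)^2\ge c_1(u-a)^2\qquad\text{for }u=O(1/d),
\end{equation}
with a constant $c_1>0$. So $u-a$ is exponentially small. As $|F'|\le d$, so is $F(u)-\phi$. Consequently $v=sF(u)>b_0$, and (a) shows that $v\in\phi I_j$ for some $j$.

Moreover, $F(v)=u/s=O(1/d)$. By \eqref{eq:D} and \eqref{eq:phi}, we have $|D-1/e|\le\eps$ at every draw value $s\ge\eps/2$.

\subsection{Proof of Theorem~\ref{thm:prescribe}}
It remains to choose the trial intervals. By \eqref{eq:quadratic}, $R_0''(a)\ge2c_1$, and by (c), $R'''=O(d^4)$ on $[0,1]$. So $R''\ge c_1$ on the window $|u-a|\le d^{-5}$. On $[b_0,1]$, the derivative $R''$ is exponentially small. Since $R$ vanishes at the endpoints of $\phi I_j$, its values on that interval are at most $|I_j|^2$ times an exponentially small factor.

It follows that, for $v\in\phi I_j$, the solutions of $R(u)=R(v)$ in the window are two points $u_-(v)\le a\le u_+(v)$, which coincide when $v$ is an endpoint. They depend continuously on $v$ and on the trial endpoints, and $|u_\pm(v)-a|$ is at most $|I_j|$ times an exponentially small factor. Therefore
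\[
\tilde I_j=\big\{v/F(u_\pm(v)):v\in\phi I_j\big\}=[\tilde y_j^-,\tilde y_j^+]
\]
is a closed interval that contains $I_j$ and extends beyond it by at most $|I_j|/2$ on each side. Its endpoints are continuous functions of the trial endpoints. By \eqref{eq:chord} and the previous subsection, the set of draw values in $[\eps/2,1)$ is exactly $[\eps/2,1)\cap\bigcup_j\tilde I_j$.

The permitted trial endpoints form a compact box: $y_j^-$ ranges over the left half of $[s_j^-,s_j^+]$, and $y_j^+$ over the right half. By the bounds just proved, the continuous map
\[
y_j^-\mapsto s_j^-+(y_j^--\tilde y_j^-),\qquad y_j^+\mapsto s_j^+-(\tilde y_j^+-y_j^+)
\]
sends this box into itself. Brouwer's theorem provides a fixed point, at which $\tilde I_j=[s_j^-,s_j^+]$ for every $j$. The corresponding $\chi$ has all the required properties. \qed

\end{document}
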